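# Maximal spaces for thresholding algorithms under a change of basis

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Cohen, DeVore, Kerkyacharian and Picard [5] proposed to judge an estimator by its *maximal space*, the set of all functions at which it converges with a prescribed rate. For wavelet thresholding in white noise and the mean square rate $(\log n/n)^\alpha$, they found the weak Besov space $W_q$, $q=2(1-\alpha)$, intersected with a space that accounts for the truncation of the expansion. Their argument applies to any Riesz basis $e$, with $W_q$ replaced by the space $V_q^*(e)$ of functions whose coefficients lie in weak $\ell_q$. They also asked how much the maximal space varies from one nonlinear method to another.

The theory has since been extended to other bases [10] and to model selection [3], and larger maximal spaces have been obtained by changing the rule that selects the wavelet coefficients [1, 2]. The present paper is concerned with a different question: *how much can be gained by changing the basis?*

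Some remarks will help to place this question.

- Every function is a multiple of an element of some orthonormal basis, so a gain at one function means little. We shall ask that the gain persist when the position, size and orientation of the function are unknown. The basis may still be designed with full knowledge of its shape.

- The closest earlier result that we know is Donoho's theorem on the optimality of unconditional bases [7]. It compares worst-case exponents over a class that is stable under sign changes and shrinkage of coefficients, and so contains cubes of large dimension. The generic lower bounds of [9] keep the wavelet basis fixed and concern almost every element of a Besov space. Our lower bounds concern a finite-dimensional family generated by one arbitrary function, and they identify the exact weak space.

- Besov spaces are known to be minimal among certain invariant spaces [12], and not to depend on the analyzing wavelet within a class of well localized ones [8]. We borrow the reproducing formula behind these facts. However, we need maximality, and our competing bases need not be generated by a group action or have any smoothness or decay.

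### 1.1 Wavelets and similarities

We work in the real space $L_2=L_2(\mathbb R^d)$, with $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$. Let $G$ be the group of maps $g(x)=Ax+b$, where $A=aR$, $a>0$, $R\in SO(d)$ and $b\in\mathbb R^d$. We set
$$f_g=a^{-d/2}f\circ g^{-1},\qquad dA=a^{-1}da\,dR,\qquad dg=dA\,db .$$

Let $\mathcal S_0$ consist of the complex Schwartz functions whose spectrum is a compact subset of $\mathbb R^d\setminus\{0\}$. For $j\in\mathbb Z$ and $x\in2^{-j}\mathbb Z^d$, put $u_{j,x}=2^{jd/2}u(2^j(\cdot-x))$. We use Meyer's orthonormal wavelets [12]
$$\psi_\lambda=\psi^i_{j,x},\qquad \lambda=(i,j,x),\qquad \psi^i\in\mathcal S_0,$$
and write $\beta_\lambda(f)=\langle f,\psi_\lambda\rangle$. The space $W_q$ is defined by the condition that $\beta(f)$ lie in weak $\ell_q$. It is standard that, for $u\in\mathcal S_0$, the family $(u_{j,x})$ satisfies Bessel's inequality up to a constant and
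$$\sup_{g\in G}\|\beta(u_g)\|_{\ell_r}<\infty\quad\text{for every }r>0. \tag{1}$$

### 1.2 A simple example

Let $d=1$, fix a nonzero $\zeta\in C_c^\infty(0,1)$, and consider the Weierstrass functions
$$F^\gamma(x)=\zeta(x)\sum_{j\ge0}2^{-\gamma j}\cos(2^jx),\qquad\gamma>0. \tag{2}$$
Wavelet thresholding estimates $F^\gamma$ with exponent at most $2\gamma/(1+2\gamma)$, which is small when $\gamma$ is small. We shall construct an orthonormal basis whose weak spaces contain those of wavelets at every rate, and in which $F^\gamma$ is estimated with every exponent $\alpha<1$. These weak spaces are invariant under all translations and under dilation by $2$.

This gain is fragile. Let $\gamma<1/2$, and let the position and the scale of $F^\gamma$ be drawn uniformly from two arbitrarily short intervals. Then the mean risk has exponent at most $2\gamma/(1+2\gamma)$ again. This holds in every Riesz basis whose weak space contains that of wavelets at even one rate.

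### 1.3 Contents of the paper

The loss is always the squared $L_2$ norm. Our conclusions are as follows.

- For $\alpha<1/2$, a basis that matches wavelets at some rate cannot reach the exponent $\alpha$ on a randomly placed compactly supported function unless that function is in $W_q$ (Theorem 1).
- For $\alpha<1/2$ and an arbitrary Riesz basis, if $G$ acts uniformly boundedly on $V_q^*(e)$, then $V_q^*(e)=W_q$ (Theorem 2).
- In dimension one, if invariance is required only under translations and dyadic dilations, a single orthonormal basis strictly enlarges $W_q$ at all rates (Theorem 3).
- In dimension one, the first two statements are false for every $\alpha>1/2$ (Theorem 4). The counterexample to the first uses a Riesz basis with the same weak spaces as wavelets for all $\alpha<1/2$.

The estimators are described in §2, and the main inequality is proved in §3. The lower bounds are derived in §4, and the constructions occupy §5 and §6. The cases left open, including $\alpha=1/2$, are listed in §7.

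## 2 Models and thresholding estimators

We observe $dY=f\,dx+n^{-1/2}dW$ on $\mathbb R^d$. A *basis* will always mean a Riesz basis $e=(e_k)$ of $L_2$, with dual basis $(\tilde e_k)$. We write
$$\theta_k(f)=\langle f,\tilde e_k\rangle,\qquad \hat\theta_k=\int\tilde e_k\,dY,\qquad \|f\|^q_{V_q^*(e)}=\sup_{t>0}t^q\,\#\{k:|\theta_k(f)|>t\}.$$
Throughout, $0<\alpha<1$ and $q=2(1-\alpha)$. By [5, §3], $f\in V_q^*(e)$ if and only if
$$B(f,t):=\sum_{|\theta_k(f)|\le t}\theta_k(f)^2\le Ct^{2-q},\qquad t>0 .$$

Let $c(n)=(\log n/n)^{1/2}$. A *thresholding estimator* has the form
$$\hat f^n=\sum_{k\in\Lambda_n}\hat\theta_k\,I\{|\hat\theta_k|\ge\kappa c(n)\}\,e_k .$$
Suppose that $\#\Lambda_n$ grows at most polynomially and that $\kappa$ is large enough. Theorem 1 of [5] then states that $\mathbb E\|\hat f^n-f\|^2=O(c(n)^{2\alpha})$ if and only if
$$f\in V_q^*(e)\quad\text{and}\quad\sum_{k\notin\Lambda_n}\theta_k(f)^2=O(c(n)^{2\alpha}). \tag{3}$$
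Its proof gives a uniform risk bound on any set where (3) holds uniformly.

Our lower bounds also cover every *shrinkage estimator* $\sum_k\gamma_k\hat\theta_ke_k$, where the $\gamma_k\in[0,1]$ are arbitrary functions of the data. Global, block and tree rules are of this type. We put $t_n=\kappa c(n)/2$ for a thresholding estimator and $t_n=n^{-1/2}$ for a general shrinkage estimator.

**Lemma 1** *In both cases, $\mathbb E\|\hat f^n-f\|^2\ge cB(f,t_n)$, where $c>0$ depends only on $e$.*

**Proof.** The squared norm is equivalent to the sum of the squared errors of the coefficients. Let $|\theta_k|\le t_n$. A thresholding estimator always commits an error of at least $|\theta_k|$ on this coefficient. A shrinkage estimator does so whenever $\hat\theta_k\theta_k\le0$. This event has probability bounded below, because $\hat\theta_k$ has variance $\|\tilde e_k\|^2/n\ge c/n$. □

We call $V_q^*(e)$ *invariant* if $\|f_g\|_{V_q^*(e)}\le C\|f\|_{V_q^*(e)}$ for all $f$ and all $g\in G$. We call $e$ *compatible* if
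$$\sup_\lambda\|\psi_\lambda\|_{V_r^*(e)}<\infty\quad\text{for some }r<2 .$$
By the closed graph theorem, $e$ is compatible as soon as $W_r\subset V_r^*(e)$ for one $r<2$.

## 3 $V_q^*(e)$-spaces and an averaging inequality

Let $(x_i^*)$ be the decreasing rearrangement of $(|x_i|)$. We shall use the norms
$$\|x\|_{(N)}=x_1^*+\dots+x_N^*=\inf_{x=x'+x''}\big(\|x'\|_{\ell_1}+N\|x''\|_{\ell_\infty}\big).$$
A nonnegative matrix with bounded row and column sums is bounded for these norms, uniformly in $N$. For $q>1$, the weak $\ell_q$ quasi-norm $\sup_i i^{1/q}x_i^*$ is equivalent to the norm $\sup_NN^{1/q-1}\|x\|_{(N)}$.

**Lemma 2** *Let $0<r\le1$ and let $T$ be bounded on $L_2$. Suppose that the coefficient sequences of the functions $Te_k$ in a basis $e'$ are bounded in $\ell_r$. Then $T$ maps $V_q^*(e)$ into $V_q^*(e')$ for $r<q<2$, with norm controlled by these two bounds.*

Indeed, the matrix of $T$ is bounded on $\ell_r$ by the $r$-triangle inequality, and real interpolation with $\ell_2$ applies [4]. In view of (1), $W_q$ is therefore invariant for all $0<q<2$.

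The next lemma is a local form of the orthogonality relations for the continuous wavelet transform (see [8]). We fix a relatively compact open set $O_1$ of matrices $aR$, and an element $A_0\in O_1$.

**Lemma 3** *For every $\xi_0\ne0$ there are neighbourhoods $U$ of $A_0^T\xi_0$ and $V$ of $\xi_0$ with the following property. If $u,v\in\mathcal S_0$ have spectra in $U$ and $V$ respectively, there is a kernel $\Phi$ such that*
$$\langle f,u\rangle\,v=\int_G f_g\,\Phi(A,b)\,dg\qquad\text{for all }f\in L_2. \tag{4}$$
*It vanishes for $A\notin O_1$, and $|\Phi(A,b)|\le C_L(1+|b|)^{-L}$ for every $L$.*

**Proof.** Choose $w\in C_c^\infty(O_1)$ with $w\ge0$ and $w(A_0)>0$. The map $(\xi,A)\mapsto(\xi,A^T\xi)$ is a submersion for $\xi\neq0$. Hence there is a smooth function $J\ge0$ such that
$$\int F(A^T\xi)w(A)\,dA=\int F(\eta)J(\xi,\eta)\,d\eta$$
for all integrable $F$, and $J(\xi_0,A_0^T\xi_0)>0$. Take $U,V$ such that $J>0$ on $V\times U$, and define $\Phi$ by
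$$\int\Phi(A,b)e^{-ib\cdot\xi}db=(2\pi)^{-d}a^{-d/2}\,w(A)\,\frac{\overline{\hat u(A^T\xi)}\,\hat v(\xi)}{J(\xi,A^T\xi)} .$$
The right side is smooth and compactly supported in $(A,\xi)$, which gives the decay of $\Phi$. Since $\widehat{f_g}(\xi)=a^{d/2}e^{-ib\cdot\xi}\hat f(A^T\xi)$, the Fourier transform of the integral in (4) is $\hat v\,(2\pi)^{-d}\int\hat f\,\overline{\hat u}$. □

**Lemma 4** *Let $e$ be compatible and $v\in\mathcal S_0$, $v\ne0$. There are $c>0$ and a map $(j,y)\mapsto k=k(j,y)$, defined for $j\in\mathbb Z$ and $y\in2^{-j}\mathbb Z^d$, such that*
$$|\langle v_{j,y},\tilde e_k\rangle|\ge c,\qquad|\langle v_{j,y},e_k\rangle|\ge c .$$
*The fibres of this map have bounded cardinality.*

**Proof.** We may assume $r>1$ in the definition of compatibility, so that weak $\ell_r$ is normable. By (1) with exponent $1$, the sequences $\theta(v_{j,y})$ are then bounded in weak $\ell_r$. Consider the expansion
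$$\|v\|^2=\sum_k\langle v_{j,y},\tilde e_k\rangle\langle e_k,v_{j,y}\rangle .$$
By the Cauchy–Schwarz inequality, the terms outside the $N$ largest first factors contribute at most $CN^{1/2-1/r}$. For a fixed large $N$, one term therefore has modulus at least $\|v\|^2/(2N)$. Both of its factors are bounded above, so both are bounded below. The bound on the fibres follows from Bessel's inequality for $(v_{j,y})$, applied to $\tilde e_k$. □

We can now compare wavelet coefficients with coefficients in $e$.

**Proposition 1** *Let $e$ be compatible, and let $O=O_1\times\{|b-b_0|<\rho\}$. Let $\Delta(O)$ be the set of indices $\lambda=(i,j,x)$ such that*
$$2^j\rho\ge8\sqrt d\qquad\text{and}\qquad|(A-A_0)x|\le\rho/4\ \text{ for all }A\in O_1 .$$
*For every $f\in L_2$ there is a sequence $z$ such that, for all $\lambda\in\Delta(O)$ and all $L,N\ge1$,*
$$|\beta_\lambda(f)|\le z_\lambda+C_L(2^j\rho)^{-L}\|f\|,\qquad\|z\|_{(N)}\le C\rho^{-d}\int_O\|\theta(f_g)\|_{(N)}\,dg . \tag{5}$$
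*The constants do not depend on $f$, $N$, $\rho$ or $b_0$. The same holds with $(\langle f_g,e_k\rangle)_k$ in place of $\theta(f_g)$.*

**Proof.** By a partition of unity in frequency, each $\psi^i$ is a finite sum of functions $u$ to which Lemma 3 applies with some $v\ne0$. It suffices to treat the coefficients $\langle f,u_{j,x}\rangle$ for one such $u$. Translating and dilating (4) gives
$$\langle f,u_{j,x}\rangle\,v_{j,y}=2^{jd}\int f_g\,\Phi\big(A,2^j(g(x)-y)\big)\,dg .$$
Taking the inner product with $\tilde e_{k(j,y)}$, we obtain
$$c\,|\langle f,u_{j,x}\rangle|\le2^{jd}\int|\theta_{k(j,y)}(f_g)|\,\big|\Phi\big(A,2^j(g(x)-y)\big)\big|\,dg. \tag{6}$$

There are at least $c(2^j\rho)^d$ points $y\in2^{-j}\mathbb Z^d$ within distance $\rho/4$ of $A_0x+b_0$. For these points, $A\in O_1$ and $|b-b_0|\ge\rho$ imply $|g(x)-y|\ge\rho/2$. The contribution of $G\setminus O$ to (6) is thus at most $C_L(2^j\rho)^{-L}\|f\|$. Averaging (6) over these points proves the first inequality in (5), with
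$$z_{j,x}=C\rho^{-d}\int_O\ \sum_{y\in2^{-j}\mathbb Z^d}\frac{|\theta_{k(j,y)}(f_g)|}{(1+2^j|g(x)-y|)^{d+1}}\,dg .$$

For fixed $g$, the integrand is obtained from $(|\theta_k(f_g)|)_k$ by a nonnegative matrix with bounded row sums. Its column sums are also bounded, because $A$ stays in a compact set and the fibres of $k(j,y)$ are bounded. The second inequality follows from the triangle inequality for $\|\cdot\|_{(N)}$.

For the last assertion, take the inner product with $e_{k(j,y)}$ instead. □

## 4 Results in the case $\alpha<1/2$

### 4.1 Statement of the results

**Theorem 1** *Let $0<\alpha<1/2$. Let $e$ be a compatible basis and let $f\in L_2$ have compact support. Suppose that a thresholding or shrinkage estimator in $e$ satisfies*
$$\int_O\mathbb E_{f_g}\|\hat f^n-f_g\|^2\,dg\le Ct_n^{2\alpha},\qquad n\ge2, \tag{7}$$
*for some nonempty open set $O\subset G$. Then $f\in W_q$.*

*The same conclusion holds if $\{g:f_g\in V_q^*(e)\}$ is of second category in $G$.*

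When all of $G$ is used, compatibility and compact support are no longer needed.

**Theorem 2** *Let $0<\alpha<1/2$ and let $e$ be any basis.*

*(i) If $f\in L_2$ and $\sup_{g\in G}\|f_g\|_{V_q^*(e)}<\infty$, then $f\in W_q$.*

*(ii) The space $V_q^*(e)$ is invariant if and only if $V_q^*(e)=W_q$, with equivalent quasi-norms.*

**Remarks**

(R1) In Theorem 1, the basis and the estimator may depend on $f$ and on $O$.

(R2) Compatibility cannot be dropped from Theorem 1. In a smooth local cosine basis with unit windows, every image of (2) under $G$ has coefficients in every $\ell_r$.

(R3) If $e$ is compatible, $f$ has compact support and (7) holds for some $\alpha>1/2$, the proof below gives $\beta(f)\in\ell_1$. For $d=2$ this implies $\nabla f\in L_1$. Hence no compatible basis reaches an exponent above $1/2$ on the indicator of a disc with random centre and radius.

### 4.2 Proof of Theorem 1

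Let $f$ be supported in $\{|x|\le R_0\}$. We shrink $O$ to a set of the form used in Proposition 1, with $O_1$ so small that $|(A-A_0)x|\le\rho/4$ for $|x|\le R_0+1$. Fix $j_0$ with $2^{j_0}\rho\ge8\sqrt d$.

The wavelet coefficients with $j<j_0$ are summable, since those of level $j$ have $\ell_1$ norm at most $C2^{jd/2}\|f\|_{L_1}$. The coefficients with $j\ge j_0$ and $|x|>R_0+1$ are summable by the decay of the wavelets. All other indices belong to $\Delta(O)$, and on them the error terms in (5) are summable when $L=d+1$. Consequently,
$$\|\beta(f)\|_{(N)}\le C+C\int_O\|\theta(f_g)\|_{(N)}\,dg, \tag{8}$$
with $C$ independent of $N$.

By Lemma 1 and (7), $\int_OB(f_g,t)\,dg\le Ct^{2-q}$ for $t=t_n$. This extends to all $t>0$, because $B$ is bounded and increasing in $t$ and $t_n/t_{n+1}$ is bounded. Since $q>1$,
$$\int_O\sum_{|\theta_k(f_g)|>t}|\theta_k(f_g)|\,dg\le\sum_{m\ge0}(2^mt)^{-1}\int_OB(f_g,2^{m+1}t)\,dg\le Ct^{1-q}.$$
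The integral in (8) is therefore at most $C(Nt+t^{1-q})$. Taking $t=N^{-1/q}$ gives $\|\beta(f)\|_{(N)}\le CN^{1-1/q}$, that is, $f\in W_q$. When $q<1$, the same dyadic sum gives $\int_O\|\theta(f_g)\|_{\ell_1}dg<\infty$, which proves (R3).

Finally, the sets $\{g:\|f_g\|_{V_q^*(e)}\le m\}$, $m\in\mathbb N$, are closed. If their union is of second category, one of them contains a nonempty open set, and (8) again gives $f\in W_q$. □

### 4.3 Proof of Theorem 2

#### 4.3.1 Proof of (i)

We may assume $f\ne0$. We first show that $e$ is compatible.

Given $\xi_0\ne0$, there is a matrix $A_0$ with $A_0^T\xi_0\in\operatorname{supp}\hat f$. (For $d=1$, we use here that $f$ is real.) In Lemma 3 we can then choose $u$ with $\langle f,u\rangle\ne0$. Thus every $v\in\mathcal S_0$ with spectrum near $\xi_0$ has the form $\int f_g\Phi\,dg$ with $\Phi$ integrable.

By a partition of unity, each $\psi^i$ has this form too. It follows that each $\psi_\lambda$ is an integral of the functions $f_g$ against a measure of uniformly bounded total variation. Since weak $\ell_q$ is normable, $e$ is compatible.

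Now fix $O_1$ in Proposition 1 and let $\rho\to\infty$. Any finite set of wavelet indices is eventually contained in $\Delta(O)$, and the error terms in (5) tend to zero on it. Hence
$$\|\beta(h)\|_{(N)}\le C\sup_{g\in G}\|\theta(h_g)\|_{(N)}\qquad\text{for all }h\in L_2. \tag{9}$$
Taking $h=f$ proves (i).

#### 4.3.2 Proof of (ii)

We already know that $W_q$ is invariant. Conversely, suppose that $V_q^*(e)$ is invariant. The preceding argument, applied to one basis element, shows that $e$ is compatible. Then (9) gives $\|f\|_{W_q}\le C\|f\|_{V_q^*(e)}$.

For the opposite inequality we use the norm
$$\|x\|'=\sum_{i\ge1}i^{-1/q}x_i^*=\sum_{N\ge1}\big(N^{-1/q}-(N+1)^{-1/q}\big)\|x\|_{(N)} .$$
It is the supremum of $\sum x_iy_i$ over finitely supported $y$ in the unit ball of weak $\ell_q$.

Let $h=\sum_{k\in E}\pm\tilde e_k$ with $\#E=N$. If $\|F\|_{V_q^*(e)}\le1$, invariance gives
$$|\langle h_g,F\rangle|=|\langle h,F_{g^{-1}}\rangle|\le\|\theta(F_{g^{-1}})\|_{(N)}\le CN^{1-1/q}.$$
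Thus $\|(\langle h_g,e_k\rangle)_k\|'\le CN^{1-1/q}$ for all $g$.

The norm $\|\cdot\|'$ is a positive combination of the norms $\|\cdot\|_{(N)}$, so (5) holds for it. We apply the last assertion of Proposition 1 and let $\rho\to\infty$, which yields $\|\beta(h)\|'\le CN^{1-1/q}$. For a suitable choice of signs,
$$\sum_{k\in E}|\theta_k(f)|=\langle f,h\rangle\le\|f\|_{W_q}\|\beta(h)\|'\le CN^{1-1/q}\|f\|_{W_q}.$$
This is the required bound. □

## 5 A basis with larger maximal spaces

Theorem 2 uses all dilations. The next result shows that the dyadic ones would not suffice.

**Theorem 3** *There is an orthonormal basis $e$ of $L_2(\mathbb R)$ with the following properties for every $0<\alpha<1$.*

*(i) We have $W_q\subset V_q^*(e)$. Translations and dilations by powers of $2$ are uniformly bounded on $V_q^*(e)$.*

*(ii) Every function (2) belongs to $V_q^*(e)$, whereas $F^\gamma\notin W_q$ if $\alpha>2\gamma/(1+2\gamma)$. In particular, the inclusion in (i) is strict.*

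*(iii) One thresholding estimator in $e$, independent of $\alpha$, has risk $O(c(n)^{2\alpha})$ at every $f\in W_q\cap B^{\alpha/2}_\infty(L_2)$ supported in $[0,1]$, and at every $F^\gamma$.*

The intersection in (iii) is the maximal space found in [5] for wavelet thresholding. We shall use local cosines in the frequency variable, as in the brushlets of [11], on a lacunary partition of second order (see [13]).

### 5.1 The basis

We partition $(0,\infty)\setminus2^{\mathbb Z}$, up to endpoints, into the intervals
$$2^j[1+2^{-m-1},1+2^{-m}],\qquad2^j[2-2^{-m},2-2^{-m-1}],\qquad j\in\mathbb Z,\ m\ge1 .$$
Each interval $I$ satisfies $|I|=\operatorname{dist}(I,2^{\mathbb Z})$, and adjacent lengths differ by a factor of at most $2$. Let $I^*$ be the $|I|/4$-neighbourhood of $I$.

The construction of Coifman and Meyer [6], applied in each octave, gives an orthonormal basis of $L_2(0,\infty)$ of the form
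$$w_{I,l}(\xi)=\sqrt{2/|I|}\;b_I(\xi)\cos\Big(\pi\big(l+\tfrac12\big)\frac{\xi-\inf I}{|I|}\Big),\qquad l\ge0.$$
Here $b_I$ is supported in $I^*$, $|b_I^{(m)}|\le C_m|I|^{-m}$, and $b_{2I}=b_I(\cdot/2)$.

Let $e$ consist of the real functions whose Fourier transform on $(0,\infty)$ equals $\sqrt\pi\,w_{I,l}$ or $i\sqrt\pi\,w_{I,l}$. This is an orthonormal basis of $L_2(\mathbb R)$, and dilation by $2$ permutes it.

If $|H^{(m)}|\le M|I|^{-m}$ on $I^*$ for $0\le m\le L$, integration by parts gives
$$\Big|\int e^{-ib\xi}H(\xi)\,w_{I,l}(\xi)\,d\xi\Big|\le C_LM|I|^{1/2}\Big(1+\Big|l-\frac{|b||I|}{\pi}\Big|\Big)^{-L}. \tag{10}$$
For $Lr>1$, the $\ell_r$ quasi-norm in $l$ is therefore at most $CM|I|^{1/2}$, uniformly in $b$.

### 5.2 Proof of Theorem 3

(i) For a wavelet of level $j$, (10) applies with $M=C2^{-j/2}$. Only a bounded number of octaves near $2^j$ contribute, and over these $\sum_I(2^{-j}|I|)^{r/2}\le C_r$. The wavelets thus have coefficients bounded in every $\ell_r$.

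On $(0,\infty)$, the Fourier transform of a translated basis element is a sum of two functions $e^{-ib\xi}H$ with $M=C|I|^{-1/2}$. It meets a bounded number of intervals, all of length comparable to $|I|$. Its coefficients are therefore also bounded in every $\ell_r$. Lemma 2 now gives (i).

(ii) For $\zeta(x)\cos(2^jx)$, (10) applies with $b=0$ and $M=C(1+\operatorname{dist}(I,2^j))^{-2}$, because $|I|\le\operatorname{dist}(I,2^j)$. Summing geometric series gives
$$\sum_{\operatorname{dist}(I,2^j)\le\rho}|I|^{r/2}\le C_r\rho^{r/2},\qquad\rho>0.$$
The coefficients of $\zeta(x)\cos(2^jx)$ are therefore bounded in $\ell_r$, uniformly in $j$. Hence $\theta(F^\gamma)\in\ell_r$ for all $r>0$.

On the other hand, the wavelet coefficients of $F^\gamma$ at level $j\ge0$ are $O(2^{-j(\gamma+1/2)})$. For large $j$, the frequencies near $2^j$ carry energy at least $c2^{-2\gamma j}$. In the wavelet basis we thus have $B(F^\gamma,t)\ge ct^{4\gamma/(1+2\gamma)}$ for small $t$. This proves (ii).

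(iii) Let $\Lambda_n$ consist of the indices with $I\subset(0,2^n)$, $n^{-2}\le|I|\le n$ and $l\le n^2$. This involves $O(n^2)$ intervals and $O(n^4)$ indices. We check the second condition in (3). If $f$ is supported in $[0,1]$, then $\hat f$ and all its derivatives are bounded by $\|f\|$. The omitted indices are of three kinds.

- The intervals in $(0,2^n)$ that are shorter than $n^{-2}$ have total length $O(1/n)$. They contribute $O(1/n)$.
- On a retained interval, (10) with $L=3$ and $M=Cn^3$ bounds the coefficients by $Cn^{7/2}l^{-3}$. The indices $l>n^2$ contribute $O(1/n)$ in total.
- All remaining intervals have $|I|>n$ or $I\subset(2^n,\infty)$, so that $I^*\subset(n/2,\infty)$. They contribute $O(n^{-\alpha})$ if $f\in B_\infty^{\alpha/2}(L_2)$.

For $F^\gamma$, the third contribution is $O(1/n)$. Indeed, these sets $I^*$ lie at distance at least $n/2$ from every $2^j$ with $j<n$, and the terms $j\ge n$ of (2) have total norm $O(2^{-\gamma n})$. □

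## 6 The case $\alpha>1/2$

### 6.1 Statement of the result

The proofs in §4 rely on the normability of weak $\ell_q$. We now show that the restriction on $\alpha$ is not an artefact of this method.

**Theorem 4** *Let $d=1$ and $1/2<\alpha<1$.*

*(i) There are a Riesz basis $e$, with $V_r^*(e)=W_r$ for all $1<r<2$, and a compactly supported $f\in L_2$ such that*
$$\theta(f_g)\in\ell_q\quad\text{and}\quad f_g\notin W_q\qquad\text{for every }g\in G.$$
*For each compact $O\subset G$, some thresholding estimator in $e$ has risk $O(c(n)^{2\alpha})$ uniformly over $\{f_g:g\in O\}$.*

*(ii) There is an orthonormal basis $e$ for which $V_q^*(e)$ is invariant and different from $W_q$.*

The function in (i) is made of weak chirps, which have many wavelet coefficients, and narrow bumps, which have few. We add to each analyzing wavelet a small oscillating term that responds only to the bumps. At every position and scale, its effect is to multiply the coefficients of the chirps by a Fejér kernel. This kernel has mean one but is small in $L_q$ when $q<1$. The use of such kernels is familiar from correction theorems of Menshov type.

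### 6.2 One stage of the construction

In §6.2 and §6.3, $\psi$ denotes the Meyer wavelet shifted so as to be even. Thus $\hat\psi$ is real, even and supported in $2\le|\xi|\le9$. We write $h_{j,l}=2^{j/2}h(2^j\cdot-l-\frac12)$, so that $(\psi_{j,l})$ is the wavelet basis.

Fix $\eta\in(0,1)$ with $\tau:=1/q-1-\eta>0$, and put $\sigma=\min(1,\tau/5)$. Fix also $\zeta_0\in C_c^\infty$ equal to $1$ near the origin, and let
$$\|h\|_*=\sup_j2^{j/q}\|(\beta_{j,l}(h))_l\|_{\ell_q}.$$

**Lemma 5** *For every integer $\nu\ge1$ there are a real $f\in\mathcal S_0$ and an operator $T$ on $L_2$ with the following properties.*

*(a) The wavelet coefficients of $f$ and the wavelet matrix of $T$ involve only finitely many levels. These levels can be taken arbitrarily high.*

*(b) The matrix of $T$ has norm at most $2^{-\nu-1}$ on $\ell_1$ and on $\ell_2$, and $\|\beta(Th)\|_{\ell_q}\le2^{-\nu}\|h\|_*$ for all $h$.*

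*(c) We have $\|f\|_{W_q}=\nu$, while $\|\beta(f_g+Tf_g)\|_{\ell_q}\le2^{-\nu}$ whenever $2^{-\nu}\le a\le2^\nu$ and $b\in\mathbb R$.*

*(d) The Sobolev norm $\|f\|_{H^\sigma}$ and the first $\nu$ Schwartz seminorms of $(1-\zeta_0)f$ are at most $2^{-\nu}$.*

The proof occupies the rest of §6.2.

#### 6.2.1 Parameters and notation

Let $\varepsilon>0$. We make three choices in turn.

1. Since $q<1$, there is a Fejér kernel $\Pi(\phi)=1+2\sum_{m=1}^Kc_m\cos m\phi$, with $0\le c_m\le1$, such that $\Pi^q$ has mean at most $\varepsilon$.
2. There is a finite set $S$ of positive integers with $\sum_{m\le K}\#(mS\,\triangle\,S)\le\varepsilon\,\#S$. Take all products of primes at most $K$ with exponents below a sufficiently large bound.
3. Choose $\delta\in(0,1)$ such that $K\delta^q\le\varepsilon$ and the intervals $s[1,1+\delta]$, $s\in S$, are disjoint.

Let $\chi$ be smooth and even, supported in $1\le|z|\le1+\delta$, with $0\le\chi\le1$ and $\int\chi^2\ge\delta$. Finally, let $M$ be a large power of $2$, and put
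$$t=M^{-1-\eta},\qquad\Omega=M/t=M^{2+\eta},\qquad P(z)=\chi(z)\cos Mz .$$
The symbols $O$ and $o$ refer to $M\to\infty$ with the previous choices fixed. The constants $C_0,c_0$ depend on none of these choices. The exponent $D$ is arbitrarily large.

For $a>0$ and $u\in\mathbb R$, define
$$[f,h](a,u)=a^{-1/2}\int f(x/a)\,h(x-u)\,dx,\qquad Q(F)=\sup_{a>0}\sum_{j\in\mathbb Z}\,\sup_{y\in\mathbb R}\sum_{l\in\mathbb Z}|F(2^ja,l+y)|^q .$$
The functional $Q$ is subadditive, and it is unchanged by dilations of the variable $a$. Moreover,
$$\langle f_g,h_{j,l}\rangle=[f,h]\big(2^ja,\ l+\tfrac12-2^jb\big). \tag{11}$$

We shall use an elementary approximation. Let $F(x)=A(x/L)e^{iL\varphi(x/L)}$, where $L\ge1$, $A\in C_c^\infty$, and $\varphi$ is real and smooth near the support of $A$. For a Schwartz function $k$,
$$F*k(x)=F(x)\,\hat k\big(\varphi'(x/L)\big)+O\big(L^{-1}(1+|x|/L)^{-D}\big), \tag{12}$$
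uniformly for $A,\varphi,k$ in bounded families. For $|x|=O(L)$ this follows by Taylor expansion of $F(x-y)$ in $y$. For larger $|x|$ it follows from the decay of $k$.

#### 6.2.2 The chirp and the bumps

Let $\chi_1$ be a smooth even cutoff, equal to $1$ on $1\le|\xi|\le4$ and supported in $\frac12\le|\xi|\le5$. Define the chirp $v$ by
$$v^0(x)=P(M/x),\qquad\hat v=\chi_1\widehat{v^0}.$$
The function $[v,\psi]$ vanishes unless $1/18\le a\le3$. We apply (12) to $v^0(\cdot/a)$, with $L=M$ and $\hat k(\xi)=\chi_1(a\xi)\hat\psi(\xi)$. Writing $z=aM/u$, and noting that $\chi_1(z^2)=1$ when $P(z)\neq0$, we obtain
$$[v,\psi](a,u)=a^{-1/2}P(z)\,\hat\psi(zM/u)+O\big(M^{-1}(1+|u|/M)^{-D}\big). \tag{13}$$

Set
$$E(a,u)=a^{-1/2}P(aM/u)\,\hat\psi(M/u).$$
This function is bounded by $C_0$ and vanishes unless $1/9\le a\le1$. For each $a$, it is supported in two intervals of length at most $\delta M$, contained in $M/9\le|u|\le M/2$. The main term of (13) differs from $E$ by at most $C_0\delta$, and only where $1\le|z|\le1+\delta$. Hence, for large $M$,
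$$Q(E)\le C_0\delta M,\qquad Q([v,\psi]-E)\le C_0\delta^{1+q}M+o(M). \tag{14}$$

Next, define $p$ by $\hat p(\xi)=t^{1/2}P(t\xi)$. If $\hat k_0=\chi$, then
$$p(x)=\tfrac12t^{-1/2}\sum_\pm k_0(x/t\pm M).$$
Thus $p$ is the mean of two images under $G$ of the fixed function $k_0\in\mathcal S_0$, and
$$Q([p,\psi])=O(1). \tag{15}$$

Put $\omega(y)=\hat\psi(1/y)/|y|$ and $\phi(x)=\Omega\log|x|$. Let $\chi_2$ be a smooth even cutoff, equal to $1$ on $2\le|\xi|\le9K$ and supported in $1\le|\xi|\le10K$. For $1\le m\le K$, define
$$H_m^0(x)=2(tm)^{1/2}\omega(x/M)\cos m\phi(x),\qquad\hat H_m(\xi)=\chi_2(t\xi)\widehat{H_m^0}(\xi),\qquad H=\sum_mc_mH_m .$$

The function $[p,H_m]$ vanishes unless $1/(10K)\le a\le2$. With $u_\pm=u\pm aMt$ and $\hat k(\xi)=\chi(a\xi)\chi_2(\xi)$, a change of variables gives
$$[p,H_m](a,u)=\tfrac12(at)^{1/2}\sum_\pm\big(H_m^0(t\,\cdot)*k\big)(u_\pm/t).$$
By (12) with $L=\Omega$, this equals
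$$t\,(am)^{1/2}\sum_\pm\omega(u_\pm/M)\,\chi(amM/u_\pm)\cos m\phi(u_\pm)+O\big(t\,\Omega^{-1}(1+|u|/M)^{-D}\big).$$

Put $z_m=amM/u$. For $|u|$ comparable to $M$,
$$m\phi(u_\pm)=m\phi(u)\pm Mz_m+O(\Omega t^2),\qquad\Omega t^2=M^{-\eta}.$$
Adding the two cosines produces the factor $\cos Mz_m$, which is the oscillation of the chirp. We obtain
$$t^{-1}[p,H_m](a,u)=2|z_m|\cos m\phi(u)\;E(ma,u)+O\big(M^{-\eta}(1+|u|/M)^{-D}\big).$$
Since $1\le|z_m|\le1+\delta$ on the support of the main term,
$$Q\big(t^{-1}[p,H_m]-2\cos m\phi(u)\,E(ma,u)\big)\le C_0\delta^{1+q}M+o(M). \tag{16}$$

#### 6.2.3 The cancellation

The harmonic $m$ in (16) comes with a dilation by $m$. We compensate for it by summing over $S$. Write $h_S=\sum_{s\in S}s^{-1/2}h(\cdot/s)$, and let
$$f=p_S+t\,v_S,\qquad Z=[f,\psi]+[p_S,H].$$
By (14), (15) and (16), and since $t^qM\to\infty$, the function $Z/t$ differs from
$$\sum_{s\in S}E(sa,u)+2\sum_{m=1}^Kc_m\cos m\phi(u)\sum_{s\in mS}E(sa,u)$$
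by a function on which $Q$ is at most $C_0\varepsilon\delta M\#S+o(M)$. Replacing each $mS$ by $S$ costs a further $C_0\varepsilon\delta M\#S$, by (14) and the choice of $S$. What remains is
$$\Pi(\phi(u))\sum_{s\in S}E(sa,u).$$

Van der Corput's third derivative test [14, Theorem 5.11] bounds an exponential sum of length at most $M$, whose phase has third derivative comparable in modulus to $\lambda$, by $O(M\lambda^{1/6}+M^{1/2}\lambda^{-1/6})$. For each fixed nonzero integer multiple of $\phi$ on $M/9\le|u|\le M/2$, we have $\lambda\asymp M^{\eta-1}$, and this bound is $o(M)$.

Approximating $\Pi^q$ uniformly by trigonometric polynomials, we deduce that
$$\sum_{u\in I\cap(y+\mathbb Z)}\Pi(\phi(u))^q\le\varepsilon\delta M+o(M),$$
uniformly in $y$ and in the intervals $I$ that support $E(a,\cdot)$. Consequently, for large $M$,
$$Q(Z)\le C_0\,\varepsilon\,t^q\delta M\,\#S. \tag{17}$$

We now bound $\|f\|_{W_q}$ from below. The dilates of $v^0$ by the elements of $S$ have disjoint supports. Moreover, $\|v^0\|^2=M\int P(z)^2z^{-2}dz\ge c_0\delta M$, and $\|v-v^0\|=o(1)$ by (12). Hence $\|v_S\|^2\ge c_0\delta M\#S$.

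The main terms of (13) at $(sa,u)$, $s\in S$, also have disjoint supports, so $\|\beta(v_S)\|_{\ell_\infty}\le C_0$. The inequality $\|h\|^2\le C_0\|\beta(h)\|_{\ell_\infty}^{2-q}\|h\|_{W_q}^q$ now gives $\|v_S\|_{W_q}^q\ge c_0\delta M\#S$. For large $M$, the functions $p_S$ and $v_S$ occupy different wavelet levels. Therefore
$$\|f\|_{W_q}^q\ge c_0\,t^q\delta M\,\#S. \tag{18}$$

#### 6.2.4 The operator

Choose $J$, independent of $M$, such that $[p_S,H](2^ja,\cdot)=0$ whenever $|j|>J$ and $2^{-\nu}\le a\le2^\nu$. Set
$$Th=\sum_{|j|\le J}\sum_l\langle h,H_{j,l}\rangle\,\psi_{j,l}.$$
For these values of $a$ and large $M$, the spectra of $(v_S)_g$ and $H_{j,l}$ are disjoint when $|j|\le J$. By (11), the wavelet coefficients of $f_g+Tf_g$ are then samples of $Z$. Thus (17) and (18) give
$$\|\beta(f_g+Tf_g)\|_{\ell_q}^q\le C_0\varepsilon\|f\|_{W_q}^q .$$
We take $\varepsilon$ small in terms of $\nu$ and multiply $f$ by a constant so that $\|f\|_{W_q}=\nu$. This proves (c). By (18), the constant is $O(M^{-\tau})$, so that now $\|f\|=O(M^{-\tau})$.

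The second derivative of $m\phi$ is comparable in modulus to $\Omega/M^2$ on the support of $H_m^0$. Van der Corput's lemma for integrals therefore gives $|\hat H|=O(t^{1/2}M\Omega^{-1/2})$. Since $\hat H$ is supported in $|\xi|\le10K/t$,
$$\sup_\xi\sum_{l\in\mathbb Z}|\hat H(\xi+2\pi l)|^2=O(M^2/\Omega)=O(M^{-\eta}).$$
This is a Bessel bound for the integer translates of $H$. Hence the norm of $T$ on $L_2$ tends to zero.

Only wavelets of width comparable to $t$ have a nonzero image under $T$, and their $L_1$ norm is $O(t^{1/2})$. Also, $|H(x)|=O(t^{1/2}(1+|x|/M)^{-D})$. On each of the $2J+1$ output levels, a column of the matrix of $T$ therefore has entries $O(t(1+|l-l_0|/M)^{-D})$ for some $l_0$. The norm of this matrix is thus $O(tM)=o(1)$ on $\ell_1$, and $O(tM^{1/q})$ on $\ell_q$.

Finally, we replace $f$ by $Mf(M^2\cdot)$ and conjugate $T$ by the same dyadic dilation. This preserves (c) and the three operator norms, and it gives (a). The operator now acts on $O(1)$ levels, all with $2^j\ge M$. Hence $\|\beta(Th)\|_{\ell_q}=O(t)\|h\|_*$, which completes (b).

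The spectrum of $f$ now lies in $|\xi|\le M^4$, so $\|f\|_{H^\sigma}=O(M^{4\sigma-\tau})=o(1)$. Each derivative of $f$ is $O(M^C(1+M|x|)^{-D})$, with $C$ independent of $D$. Therefore $(1-\zeta_0)f\to0$ in the Schwartz class. This proves (d). □

### 6.3 Proof of Theorem 4 (i)

Take $f^\nu,T_\nu$ from Lemma 5, in such a way that the levels of stage $\nu$ exceed those of all earlier stages by more than $\nu+4$. Set
$$T=\sum_\nu T_\nu,\qquad e_\lambda=(I+T)^{-1}\psi_\lambda,\qquad F=\sum_\nu f^\nu,\qquad f=\zeta_0F .$$

By (b), the matrix of $I+T$ is invertible on $\ell_1$ and on $\ell_2$. Thus $e$ is a Riesz basis, with $\theta(h)=\beta(h+Th)$. By interpolation, $V_r^*(e)=W_r$ for $1<r<2$.

By (d), $f\in H^\sigma$ and $F-f$ is a Schwartz function. The stages occupy disjoint levels, so $F\notin W_q$ by (c). Schwartz functions belong to $W_q$, and $W_q$ is invariant. Hence no $f_g$ belongs to $W_q$.

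Now let $2^{-\nu_0}\le a\le2^{\nu_0}$, and write $f=h+\sum_{\nu\ge\nu_0}f^\nu$ with $h$ a Schwartz function. Both $\|\beta(h_g)\|_{\ell_q}$ and $\|h_g\|_*$ are bounded for these $g$. By (b), so is $\|\theta(h_g)\|_{\ell_q}$. For $\nu\ge\nu_0$, the separation of the levels gives $Tf^\nu_g=T_\nu f_g^\nu$, and so $\|\theta(f^\nu_g)\|_{\ell_q}\le2^{-\nu}$ by (c). It follows that $\|\theta(f_g)\|_{\ell_q}$ is bounded on compact subsets of $G$.

It remains to choose $\Lambda_n$. Since $f\in H^\sigma$ has compact support, the map $g\mapsto f_g$ is Hölder continuous from $O$ to $L_2$. Its image therefore has an $n^{-1/2}$-net of polynomial size. Let $\Lambda_n$ collect the indices of the $n$ largest coefficients of each point of this net. Since $q<1$,
$$\sup_{g\in O}\sum_{\lambda\notin\Lambda_n}\theta_\lambda(f_g)^2=O(1/n).$$
Thus (3) holds uniformly on $O$. □

### 6.4 Proof of Theorem 4 (ii)

Choose $\mu$ and $r$ such that
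$$\max\Big(\frac12,\frac1{2q}-\frac12\Big)<\mu<\frac1q-\frac12,\qquad\frac1{1+2\mu}<r<q .$$
Let $e=(2^{j/2}\Psi(2^j\cdot-l))$ be the orthonormal basis of symmetric fractional spline wavelets of degree $\mu-1>-1/2$, constructed by Unser and Blu [15]. With $\Gamma(\xi)=\sum_m|\xi+2\pi m|^{-2\mu}$, it is given by
$$\hat\Psi(2\xi)=e^{-i\xi}|\xi|^{-\mu}R(\xi),\qquad R(\xi)=\Big(\frac{\Gamma(\xi+\pi)}{\Gamma(\xi)\,(\Gamma(\xi)+\Gamma(\xi+\pi))}\Big)^{1/2}.$$

The periodic function $R$ is smooth outside $\pi\mathbb Z$. Near $\xi_0\in\pi\mathbb Z$, it is a smooth function of $\xi$ and $|\xi-\xi_0|^{2\mu}$. Near $0$, the same is true of $|\xi|^{-2\mu}R(\xi)$, which is positive there. A compactly supported function with one singularity of this type has Fourier transform $O(|x|^{-1-2\mu})$, as a dyadic decomposition around the singularity shows.

Define $\Theta$ by $\hat\Theta=|\xi|^{-\mu}\hat\Psi$. A periodic partition of unity and the inequality $2\mu>1$ now give
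$$\hat\Psi(\xi)=|\xi|^{-\mu}\sum_md_me^{-im\xi/2},\qquad |d_m|\le C(1+|m|)^{-1-2\mu},$$
$$|\Theta(x)|\le C(1+|x|)^{-1-2\mu},\qquad\hat\Theta(0)\ne0 .$$
By Plancherel's formula,
$$\langle\Psi_g,\Psi\rangle=a^{1/2-\mu}\sum_md_m\,\Theta(b+am/2).$$

The coefficients of $\Psi_g$ at level $j$ are inner products of this form, with $(a,b)$ replaced by $(2^ja,2^jb-l)$. When $2^ja<1$, we first exchange the two factors. In both cases the translation parameters are at least $1$ apart as $l$ varies. Since $r(1+2\mu)>1$, the sum of the $r$-th powers at level $j$ is at most
$$C\min\big(2^ja,(2^ja)^{-1}\big)^{(\mu-1/2)r}.$$
Summing over $j$ shows that $\theta(\Psi_g)$ is bounded in $\ell_r$ over all of $G$. By Lemma 2, $V_q^*(e)$ is invariant.

Finally, let $u\in\mathcal S_0$ be real and nonzero, and let $\hat U=|\xi|^\mu\hat u$. As $j\to\infty$,
$$\theta_{j,l}(u)=2^{-j(\mu+1/2)}\big(\hat\Theta(0)\,U(2^{-j}l)+o(1)\big),$$
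uniformly in $l$. At least $c2^j$ coefficients therefore exceed $c2^{-j(\mu+1/2)}$ in modulus. Since $q(\mu+1/2)<1$, we have $u\notin V_q^*(e)$, whereas $u\in W_q$. □

## 7 Concluding remarks

For exponents below $1/2$, the weak Besov spaces of [5] are determined by invariance alone: every Riesz basis with an invariant weak space leads to them. On the line, they can be enlarged at all rates at once if invariance under non-dyadic dilations is given up.

For exponents above $1/2$, both this uniqueness and the lower bound of Theorem 1 fail in dimension one. Theorem 4 (i) is a statement about the exact rate that defines the maximal space. It does not assert a gain by a power of $n$.

Three questions are not settled here. The first is the endpoint $\alpha=1/2$, where the hypotheses of Theorem 1 or Theorem 2 (i) give only $f\in W_r$ for every $r>1$. The second is whether Theorem 2 (i) remains true for $\alpha>1/2$. The third is whether the basis in Theorem 4 (i) can be taken orthonormal, or such that $V_q^*(e)$ contains $W_q$.

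## References

[1] Autin, F. (2008) *On the performances of a new thresholding procedure using tree structure*, Electron. J. Statist. **2**, 412–431.

[2] Autin, F., Freyermuth, J.-M. and von Sachs, R. (2011) *Ideal denoising within a family of tree-structured wavelet estimators*, Electron. J. Statist. **5**, 829–855.

[3] Autin, F., Le Pennec, E., Loubes, J.-M. and Rivoirard, V. (2010) *Maxisets for model selection*, Constr. Approx. **31**, 195–229.

[4] Bergh, J. and Löfström, J. (1976) *Interpolation Spaces*, Springer, Berlin.

[5] Cohen, A., DeVore, R., Kerkyacharian, G. and Picard, D. (2001) *Maximal spaces with given rate of convergence for thresholding algorithms*, Appl. Comput. Harmon. Anal. **11**, 167–191. Numbering refers to the version of June 16, 1999.

[6] Coifman, R. and Meyer, Y. (1991) *Remarques sur l'analyse de Fourier à fenêtre*, C. R. Acad. Sci. Paris Sér. I **312**, 259–261.

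[7] Donoho, D.L. (1993) *Unconditional bases are optimal bases for data compression and for statistical estimation*, Appl. Comput. Harmon. Anal. **1**, 100–115.

[8] Feichtinger, H.G. and Gröchenig, K. (1989) *Banach spaces related to integrable group representations and their atomic decompositions, I*, J. Funct. Anal. **86**, 307–340.

[9] Fraysse, A. (2009) *Why minimax is not that pessimistic*, arXiv:0902.3311.

[10] Kerkyacharian, G. and Picard, D. (2000) *Thresholding algorithms, maxisets and well-concentrated bases*, Test **9**, 283–344.

[11] Meyer, F.G. and Coifman, R. (1997) *Brushlets: a tool for directional image analysis and image compression*, Appl. Comput. Harmon. Anal. **4**, 147–187.

[12] Meyer, Y. (1990) *Ondelettes et Opérateurs*, Hermann, Paris.

[13] Sjögren, P. and Sjölin, P. (1981) *Littlewood–Paley decompositions and Fourier multipliers with singularities on certain sets*, Ann. Inst. Fourier **31**, 157–175.

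[14] Titchmarsh, E.C. (1986) *The Theory of the Riemann Zeta-Function*, second edition, Oxford University Press.

[15] Unser, M. and Blu, T. (2000) *Fractional splines and wavelets*, SIAM Review **42**, 43–67.
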